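# TellTail in Brief: Consistency from Monotone Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a Generalized Pareto curve, fitted to the densest few of many random subgraphs, give the right probability for a dense subgraph? Hooi, Shin, Lamba and Faloutsos (2020) answer with a consistency theorem for their TAIL measure. We give a short, self-contained proof. We assume a fixed subgraph size and a weighted graphon whose subgraph mass has a Generalized Pareto tail limit of shape $\xi\ge-1$. The tail limit is needed to state the theorem, and the bound on $\xi$ cannot be lowered. The proof rests on the inequality $y\,g(y)\le 1$ for nonincreasing densities $g$. It (a) treats the global maximum likelihood fit over shapes at least $-1$, (b) never differentiates the likelihood, and (c) cites no theorem of extreme value theory.

## Introduction

How much theory does it take to justify the TAIL measure? TAIL samples $N$ vertex sets of size $k$, keeps the fraction $\epsilon$ with the largest masses, and fits a Generalized Pareto (GP) distribution by maximum likelihood. This gives a threshold $\hat\mu_n$ and an estimate $\hat F$ of the true mass distribution $F$. Theorem 2 of Hooi et al. (2020) states that, for graphs on $n\to\infty$ vertices drawn from a graphon, some sequences $N_n\to\infty$ and $\epsilon_n\to0$ give

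$$\frac{1-\hat F(\hat\mu_n+y_n)}{1-F(\hat\mu_n+y_n)}\xrightarrow{P}1,\qquad y_n=-\sigma(\hat\mu_n)\frac{1-z}{\xi}.\tag{1}$$

Here $\sigma(\cdot)$ and $\xi$ are the scale and shape of the GP limit of the tail of $F$.

The difficulty lies in the fit. The data are only approximately GP, the parameter space is not compact, and the support moves with the parameters. We avoid analysing the likelihood surface by viewing the fit simply as a nonincreasing density.

This paper contributes:

- **A short likelihood argument:** Lemma 1 obtains convergence of the fit from Helly's selection theorem and Fatou's lemma.
- **A complete proof:** Theorem 1 gives (1) for fixed $k$ and every GP tail limit with $\xi\ge-1$. It needs no second-order condition, and $F$ may be discontinuous.
- **The range of validity:** Proposition 1 covers the values $z>0$ for which $y_n<0$. Proposition 2 shows that Theorem 1 fails for each $\xi<-1$.

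The printed statement of (1) leaves its hypotheses and the normalization of $\hat F$ implicit, so we spell them out below. Its proof is in an online supplement that we were unable to consult. We therefore compare our argument with the published analyses of the GP fit.

## Related Work

**Arguments based on likelihood derivatives:** Smith (1987) derives the asymptotics of GP tail estimates under second-order conditions. Zhou (2009) needs only a GP tail limit with $\xi>-1$, and devotes a 22-page paper to finding a consistent solution of the likelihood equations. Dombry, Padoan, and Rizzelli (2023) treat the global maximizer through local expansions and global likelihood bounds. They assume $\xi>-1/2$ and a second-order condition. These works allow prescribed sample fractions, and some give rates. Statement (1) asks for neither, and we obtain neither.

**Arguments based on compactness:** The closest proof we know is that of Dombry (2015), who adapts the method of Wald (1949) to block maxima. We share his use of quantile coupling, Fatou's lemma and the Kullback–Leibler inequality. His proof covers a compact parameter neighbourhood by small balls, and an appendix uses Potter-type bounds separately for positive, negative and zero shape. Ours needs no parameter neighbourhood, covering or cases. Compactifying a model in order to prove consistency is a classical device (Kiefer and Wolfowitz 1956), recently used for Fréchet regression by Reverbel and Segers (2026).

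**Other borrowed ideas:** Combining $g(y)\le1/y$ with Helly's theorem is familiar in shape-constrained estimation (e.g. Balabdaoui and Wellner 2007). Bobbia and Stoev (2026) transfer consistency from exact limit samples to threshold exceedances by contiguity, and our diagonal argument plays the same role. The reduction to disjoint vertex sets and Lemmas 2 and 3 are routine, and we claim no novelty for them. Our contribution is to show that these elementary tools suffice for the global GP fit.

## Background: Extreme Value Theory

For $y\ge0$, the GP distribution with scale $s>0$ and shape $\gamma$ has tail and density

$$\bar G_{s,\gamma}(y)=(1+\gamma y/s)^{-1/\gamma},\qquad g_{s,\gamma}(y)=\frac{\bar G_{s,\gamma}(y)}{s+\gamma y}$$

where $s+\gamma y>0$, and both vanish elsewhere. At $\gamma=0$ the tail is $e^{-y/s}$. At $\gamma=-1$ we take the uniform density on the closed interval $[0,s]$.

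Shapes $\gamma<-1$ make the likelihood unbounded, since the density blows up at its right endpoint. The fit is therefore taken over $\gamma\ge-1$, as in the procedure of Grimshaw (1993) used by TAIL. **These are exactly the shapes for which $g_{s,\gamma}$ is nonincreasing.**

Write $\bar F=1-F$ and $t_{\max}=\sup\{t:\bar F(t)>0\}$. Our hypothesis on $F$ is Property 1 of Hooi et al., which defines the $\sigma(\cdot)$ and $\xi$ appearing in (1).

**Property 1 (GP tail limit).** *There are $\xi\in\mathbb R$ and a measurable function $\sigma(\cdot)>0$ such that, with $\bar H=\bar G_{1,\xi}$,*

$$\delta(t):=\sup_{y\ge0}\left|\frac{\bar F(t+\sigma(t)y)}{\bar F(t)}-\bar H(y)\right|\longrightarrow0\qquad(t\uparrow t_{\max}).$$

We put $H=1-\bar H$ and $h=g_{1,\xi}$, and identify each distribution with its CDF.

## Problem Definition

A weighted graphon assigns the pair $ij$ the weight $W(\omega_i,\omega_j,\omega_{ij})$. The $\omega$'s are independent uniform variables, and $W$ is measurable and symmetric in its first two arguments. The **mass** of a vertex set is the total weight of its pairs. Fix $k$, and let $F$ be the distribution of the mass of $\{1,\dots,k\}$.

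**Definition 1 (TAIL estimate).** Draw $N$ independent uniform $k$-subsets of the $n$ vertices, independently of the graph. Keep the $m+1=\lfloor\epsilon N\rfloor$ largest masses, and call the smallest of them $\hat\mu_n$. Let $(\hat\sigma,\hat\xi)$ be any measurably chosen maximizer, over $s>0$ and $\gamma\ge-1$, of the GP likelihood of the other $m$ masses minus $\hat\mu_n$. If there is no maximizer, choose arbitrarily. Set

$$1-\hat F(\hat\mu_n+x)=\epsilon\,\bar G_{\hat\sigma,\hat\xi}(x),\qquad x\ge0.\tag{2}$$

This definition follows two standard conventions. The factor $\epsilon$ turns the fitted conditional tail into an unconditional one, so that it can be compared with $\bar F$. The threshold's own zero excess is left out, because it would make the likelihood unbounded.

## Proposed Approach

### Introductory Example

For an exponential density, $\log g_{s,0}(y)=-\log s-y/s$ has no upper bound as $s$ and $y$ vary. Adding $\log y$ gives $\log(y/s)-y/s\le-1$. The added term involves no parameter, so the fit is unchanged.

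The same device works for every nonincreasing probability density $g$ on $(0,\infty)$, because

$$y\,g(y)\le\int_0^y g\le1.\tag{3}$$

We therefore score $g$ against a distribution $P$ by

$$L(g,P)=\int\log\big(y\,g(y)\big)\,dP(y)\in[-\infty,0],$$

with $\log0=-\infty$. If $P$ is the empirical distribution of positive data, maximizing $L$ is the same as maximizing the likelihood.

For $\xi\ge-1$, the score $L(h,H)$ is finite. Indeed, if $Y\sim H$, then $-\log h(Y)=-(1+\xi)\log\bar H(Y)$ has mean $1+\xi$. Also $\log Y$ is integrable, since $h\le1$ and $\bar H$ decays at least as fast as a power.

### A Good Score Forces Convergence

**Lemma 1 (Monotone densities).** *Let $\xi\ge-1$. Let $P_n$ be distributions on $(0,\infty)$ converging weakly to $H$. If $g_n$ are nonincreasing probability densities on $(0,\infty)$ with $\liminf L(g_n,P_n)\ge L(h,H)$, then $\int|g_n-h|\to0$.*

*Proof.* It suffices to prove the conclusion along a further subsequence of any given subsequence. By (3) and Helly's selection theorem, we may assume that $g_n\to g$ pointwise on $(0,\infty)$. The limit is nonincreasing, and $\int g\le1$ by Fatou's lemma.

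Apply the quantile functions to a single uniform variable to get $Y_n\sim P_n$ and $Y\sim H$ with $Y_n\to Y$ almost surely. For each $0<a<Y$, eventually

$$g_n(Y+a)\le g_n(Y_n)\le g_n(Y-a).$$

Almost surely $Y$ avoids the countably many jumps of $g$, so $g_n(Y_n)\to g(Y)$.

By (3), the variables $\log(Y_ng_n(Y_n))$ are nonpositive. Fatou's lemma therefore gives

$$\mathbb E\log\big(Yg(Y)\big)\ge\limsup L(g_n,P_n)\ge\mathbb E\log\big(Yh(Y)\big).$$

So $r=g(Y)/h(Y)$ satisfies $\mathbb E\log r\ge0\ge\mathbb E(r-1)$. Since $\log r\le r-1$, with equality only at $1$, we have $r=1$ almost surely. Thus $g_n\to h$ almost everywhere on $\{h>0\}$. Dominated convergence gives $\int|g_n-h|=2\int(h-g_n)_+\to0$. ∎

### Two Routine Facts

The first fact restates Property 1 in terms of quantiles. For $0<u<1$, let $Q(u)=\inf\{t:\bar F(t)\le u\}$. Then

$$Q(u)>t\iff u<\bar F(t).\tag{4}$$

**Lemma 2 (Thresholds).** *Under Property 1, $F$ has no atom at $t_{\max}$. As $u\downarrow0$, uniformly in $y\ge0$,*

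$$R_u(y):=\frac{\bar F\big(Q(u)+\sigma(Q(u))\,y\big)}{u}\longrightarrow\bar H(y).$$

*Proof.* A function within $\delta$ of a continuous function has jumps of size at most $2\delta$. Hence $\bar F(t-)-\bar F(t)\le2\delta(t')\bar F(t')$ for real $t'<t\le t_{\max}$. Letting $t'\uparrow t$ gives

$$\bar F(t-)-\bar F(t)\le2\bar F(t-)\limsup_{t'\uparrow t}\delta(t').$$

This rules out an atom at $t_{\max}$, so $Q(u)$ tends to $t_{\max}$ strictly from below. It also shows that $\bar F(t)/\bar F(t-)\to1$ as $t\uparrow t_{\max}$. Since $\bar F(Q(u))\le u\le\bar F(Q(u)-)$, we get $\bar F(Q(u))/u\to1$. Now apply Property 1 at $t=Q(u)$. ∎

The second fact serves only to show that the fit is defined.

**Lemma 3 (Existence).** *For $y_1,\dots,y_m>0$, the product $\prod_j g_{s,\gamma}(y_j)$ attains its maximum over $s>0$, $\gamma\ge-1$.*

*Proof.* The $j$th factor is continuous in $(s,\gamma)$ except at $(y_j,-1)$, where it equals its upper bound $1/s$. So the product is upper semicontinuous, and it is positive at $(1,0)$. It remains to check that each factor tends to $0$ as $(s,\gamma)$ leaves compact sets. If $s+\gamma\to\infty$, use $g_{s,\gamma}(y)\le1/(s+\gamma y)$. If $s\to0$ with $\gamma$ bounded, use $g_{s,\gamma}(y)\le(2/y)\,\bar G_{s,\gamma}(y/2)\to0$. ∎

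## Theoretical Results

### Consistency

**Theorem 1 (Consistency).** *Fix $k$, and suppose that $F$ has Property 1 with $\xi\ge-1$. Take any $N_n\to\infty$ with $N_n=o(\sqrt n)$. There is a sequence $\epsilon_n\to0$ such that the maximum likelihood fit exists with probability tending to $1$ and, for every $b\ge0$ with $1+\xi b>0$,*

$$\sup_{0\le y\le b}\left|\frac{1-\hat F(\hat\mu_n+\sigma(\hat\mu_n)y)}{1-F(\hat\mu_n+\sigma(\hat\mu_n)y)}-1\right|\xrightarrow{P}0.$$

*In particular, for $\xi\neq0$, taking $y=(z-1)/\xi$ gives (1) for every $z>0$ with $y_n\ge0$.*

*Proof.* **Step 1: independent masses.** The probability that some two sampled sets intersect is at most $\binom{N_n}{2}k^2/n\to0$. Given that the sets are disjoint, their masses depend on disjoint families of $\omega$'s, so they are independent with distribution $F$. The theorem concerns only these masses. We may therefore take them to be $Q(U_1),\dots,Q(U_{N_n})$ for independent uniform variables $U_i$.

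For $1\le m<N_n$, let $T$ be the $(m+1)$th smallest $U_i$, so that $\hat\mu_n=Q(T)$. Since $T$ has the $\mathrm{Beta}(m+1,N_n-m)$ distribution,

$$\mathbb ET=\frac{m+1}{N_n+1},\qquad\operatorname{Var}T\le\frac{(\mathbb ET)^2}{m+1}.\tag{5}$$

Given $T$, the $m$ smaller $U_i$, listed by index, are independent and uniform on $(0,T)$. Call their rescaled excesses $(Q(U_i)-\hat\mu_n)/\sigma(\hat\mu_n)$ by the names $Y_1,\dots,Y_m$. By (4), these are conditionally independent with tail $R_T$.

**Step 2: choosing $\epsilon_n$.** Let $P$ be the empirical distribution of $Y_1,\dots,Y_m$, and put

$$D_{m,n}=\min\Big\{1,\ \sup_y|P(y)-H(y)|+|L(h,P)-L(h,H)|\Big\}.$$

Fix $m$ and let $n\to\infty$. Then $T\xrightarrow{P}0$, so by Lemma 2 the joint CDF $\mathbb E\prod_j(1-R_T(y_j))$ of the $Y_j$ tends to $\prod_jH(y_j)$. As a function of the $Y_j$, the quantity $D_{m,n}$ is bounded. It is continuous wherever they all lie in the interior of the support of $H$. Hence $\mathbb ED_{m,n}\to d_m$, where $d_m$ is the same expectation for an independent sample from $H$.

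By the Glivenko–Cantelli theorem and the law of large numbers, $d_m\to0$. Choose $n_1<n_2<\cdots$ such that

$$N_n>m^2\quad\text{and}\quad\mathbb ED_{m,n}\le d_m+1/m\qquad\text{for all }n\ge n_m.$$

For $n_m\le n<n_{m+1}$, set $m_n=m$ and $\epsilon_n=(m+1)/N_n$. Write $P_n,D_n,T_n$ for the resulting $P,D_{m,n},T$. Then $m_n\to\infty$, $\epsilon_n\to0$ and $D_n\xrightarrow{P}0$. By (5) and Chebyshev's inequality, $T_n/\epsilon_n\xrightarrow{P}1$.

**Step 3: the fit.** When $D_n<1$, all the $Y_j$ are positive, so the fit exists by Lemma 3. Its rescaled density $g_n=g_{\hat\sigma/\sigma(\hat\mu_n),\,\hat\xi}$ is nonincreasing and maximizes the GP likelihood of the $Y_j$. Since $\xi\ge-1$, the density $h$ is one of its competitors. Therefore

$$L(g_n,P_n)\ge L(h,P_n)\ge L(h,H)-D_n.$$

Every subsequence has a further subsequence along which $D_n\to0$ almost surely. Along it, Lemma 1 applies to almost every outcome. Hence $\int|g_n-h|\xrightarrow{P}0$.

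Finally, (2) and the definition of $R_u$ give

$$\frac{1-\hat F(\hat\mu_n+\sigma(\hat\mu_n)y)}{1-F(\hat\mu_n+\sigma(\hat\mu_n)y)}=\frac{\epsilon_n}{T_n}\cdot\frac{\int_y^\infty g_n}{R_{T_n}(y)}.$$

The first factor tends to $1$ in probability. The numerator and denominator of the second both tend to $\bar H(y)$, uniformly in $y\ge0$ and in probability. On $[0,b]$ we have $\bar H\ge\bar H(b)>0$, and the theorem follows. ∎

## Range of Validity

The proof of Theorem 1 is complete. This section answers three questions about its scope.

### Q1. What if $y_n$ is negative?

The point $\hat\mu_n+y_n$ then lies below the threshold, outside the fitted range. Statement (1) remains true if the fitted curve is continued to that point.

**Proposition 1.** *In the setting of Theorem 1, extend (2) to $x<0$ by the formula $\epsilon(1+\hat\xi x/\hat\sigma)^{-1/\hat\xi}$. If $\xi\ne0$, then (1) holds for every $z>0$.*

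*Proof.* Put $y=(z-1)/\xi$. The upper quartile of a GP distribution is $1+2^\gamma$ times its median, so these two quantiles determine $(s,\gamma)$ continuously (Pickands 1975). Step 3 therefore gives $\hat\xi\xrightarrow{P}\xi$ and $\hat\sigma/\sigma(\hat\mu_n)\xrightarrow{P}1$. Thus the numerator of (1) is defined with probability tending to $1$, and equals $\epsilon_n(z^{-1/\xi}+o_P(1))$. It remains to show that $R_u(y)\to z^{-1/\xi}$.

Let $q_u(v)=(Q(uv)-Q(u))/\sigma(Q(u))$. By (4), $q_u(v)>x$ if and only if $v<R_u(x)$. So Lemma 2 gives $q_u(v)\to(v^{-\xi}-1)/\xi$ for $0<v<1$. The same limit follows for $v>1$ from the identity

$$q_u(v)=-\frac{q_u(1/2)\,q_{uv}(1/v)}{q_{uv}(1/(2v))-q_{uv}(1/v)},$$

which holds for small $u$. Inverting once more gives $R_u(y)\to(1+\xi y)^{-1/\xi}=z^{-1/\xi}$. ∎

### Q2. Can the bound $\xi\ge-1$ be lowered?

No. Admitting fitted shapes below $-1$ leaves no maximum likelihood fit, and excluding them gives the following failure.

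**Proposition 2.** *Let $\xi<-1$ and $k=2$, and let the edge weights be independent with tail $\bar G_{1,\xi}$. No sequences $N_n,\epsilon_n$ make (1) hold at all three of $z=\frac14,\frac12,\frac34$.*

*Proof.* Property 1 holds exactly, with $\sigma(t)=1+\xi t$ on the support. The denominator of (1) is $\bar F(\hat\mu_n)z^p$, where $p=-1/\xi\in(0,1)$. The numerator is convex in $z\in(0,1)$, because the fitted density is nonincreasing. Convergence at all three points would give $2(\frac12)^p\le(\frac14)^p+(\frac34)^p$. This contradicts the strict concavity of $z^p$. ∎

### Q3. Which graphons are covered?

Any weighted graphon whose mass distribution has Property 1 with $\xi\ge-1$ is covered. Examples include independent Pareto, exponential or uniform edge weights.

For an unweighted graphon and fixed $k$, the distribution $F$ has finite support. It then has an atom at $t_{\max}$, so Property 1 fails by Lemma 2. The $\sigma(\cdot)$ and $\xi$ in (1) do not exist in that case, so this limitation belongs to the statement itself.

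## Conclusion

For fixed subgraph size and a GP tail limit with $\xi\ge-1$, the consistency of TAIL follows from three observations:

- **Sampling:** with high probability, $o(\sqrt n)$ random vertex sets are disjoint, and their masses are then independent.
- **Thresholding:** if the number of retained masses grows slowly enough, their excesses inherit the laws of large numbers of an exact GP sample.
- **Fitting:** a nonincreasing density that scores as well as the limiting density must converge to it.
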